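\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Anomalous self-organized criticality in infinite neural networks with perfectly reliable synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Homeostatic rewiring can tune a neural network to the onset of persistent activity. Here, we ask whether the transition found in this way is of the same kind as that of a random network. We study the model of Droste, Do and Gross in the limit of instantaneous transmission and recovery and slow rewiring, formulated for an infinite network with a weak external drive that is then sent to zero. We prove that steady states exist and that they approach a continuous phase transition when link creation becomes slow compared with link deletion. This transition is not the transcritical bifurcation of the static model: adding $\delta$ random links per node yields an activity of at least $c\delta^{1-\eta}$, with a small absolute constant $\eta>0$, in place of the static $2\delta$. For a variant in which only links from firing nodes are deleted, the activity lies between constant multiples of $\delta^{1/2}$ and $\delta^{1/3}$, and the mean degree is at least $3/2$, whereas the static threshold is $1$. No moment closure is used.
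\end{abstract}

\maketitle

Neural activity often shows signs of being close to a phase transition \cite{Beggs}, and slow, activity-dependent changes of the wiring offer a way to reach such a point without outside tuning \cite{BornholdtRohlf,Levina}. This process is usually described by a static model with a control parameter, together with a feedback that moves the parameter to its critical value \cite{Dickman}. In this picture the feedback locates the transition, while the static model determines its nature.

Droste, Do and Gross \cite{Droste} made the picture explicit for a network in which firing nodes lose incoming links and new links appear at random. In a pair approximation, they found that the steady state converges to a transcritical bifurcation of the static network, and they concluded that the rates of the node dynamics have no qualitative influence on this result. As a numerical test, they froze an evolved network, added or deleted random links, and recorded the activity. Later simulations \cite{Sormunen} showed that the network develops correlations and that its mean degree exceeds the static threshold, as it does in a related model \cite{Campos}. At the moderate transmission rate used there, the avalanche exponents nevertheless agreed with the static ones.

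In the present paper we ask about the \emph{shape} of the curve produced by this test. At a transcritical bifurcation, the activity grows linearly with the number of added links. Can rewiring change that exponent? We show that it does when transmission and recovery are instantaneous. To our knowledge, this possibility has not been considered for the model before.

Section~\ref{sec:background} recalls related exact results. In Secs.~\ref{sec:model} and \ref{sec:steady}, we define the limiting model and its steady states on an infinite network. The results are stated in Sec.~\ref{sec:onset}. We prove in Sec.~\ref{sec:soc} that the onset of activity is continuous, and in Sec.~\ref{sec:anomalous} that it is steeper than linear. In Sec.~\ref{sec:targeted}, we derive explicit exponent bounds for a variant of the deletion rule.

\section{Background}\label{sec:background}

In a critical random graph, the probability that a node lies in a cluster of more than $n$ nodes is of order $n^{-1/2}$. The classical solvable mean-field models of self-organized criticality retain this exponent. They include frozen percolation on a tree \cite{Aldous}, coagulation with removal of large clusters \cite{Merle}, and the forest fire of R\'ath and T\'oth \cite{Rath}. In the last of these, links are added at random and very large clusters lose all their links at once. Its steady state was described in terms of a growing random tree by Crane \cite{Crane}, whose setting is the closest to ours. For sandpiles, it is known that the self-organized density can differ from the threshold of the corresponding conservative model \cite{Fey}, but that result concerns the position of the transition.

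The model below has the same growth of cluster sizes as the forest fire. However, links are deleted one at a time, and deletion stops as soon as a node falls silent. A node can therefore leave the active part of the network with a large cluster still attached to it. This difference is what changes the exponent.

\section{Neural model with reliable synapses}\label{sec:model}

In the model of Ref.~\cite{Droste}, each node of a directed network is inactive, firing or refractory. A link transmits excitation at rate $p$, firing ends at rate $i$, and recovery occurs at rate $r$. Each node gains links from random sources at rate $g$ and, while firing, loses incoming links at rate $l$. We measure time in units of $1/g$ and assume $\epsilon:=g/l\le 1/2$.

We consider the regime $p,r\gg i\gg l$. A node with a firing in-neighbour is then excited again as soon as it stops, while a node without one falls silent before the topology changes. Activity thus persists at the nodes that have arbitrarily long incoming paths. We call the set $C_v$ of nodes with a directed path to $v$, including $v$, the \emph{component} of $v$, and write $n_v=|C_v|$. In an infinite tree-like network, $v$ fires persistently if $n_v=\infty$.

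In place of the spontaneous firing used in simulations \cite{Droste,Sormunen}, we include a weak, rapidly fluctuating drive that forces each node to fire independently with probability $1-e^{-\sigma}$, where $0<\sigma\le\epsilon/2$. Node $v$ then fires with probability $\varphi(n_v)$, where
\begin{equation}
 \varphi(n)=1-e^{-\sigma n},\qquad \varphi(\infty)=1 .
\end{equation}
We take this expression as the definition of the limiting node dynamics, and eventually let $\sigma\to0$.

Two deletion rules will be considered. Under \emph{uniform pruning}, each node $v$ makes attempts at rate $1/\epsilon$. An attempt succeeds with probability $\varphi(n_v)$ and then deletes a uniformly chosen incoming link, if there is one. This is the rule of Ref.~\cite{Droste}. Under \emph{targeted pruning}, each link $u\to v$ has its own attempts at rate $1/\epsilon$, and each attempt deletes it with probability $\varphi(n_u)$. In this variant a node loses only the links that excite it.

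\section{Steady states of the infinite network}\label{sec:steady}

In a large network, the source of a new link is an independent typical node, and the link does not act back on its source. We use these two properties to define the model at infinite size.

A \emph{trajectory} is a function $n:\mathbb{R}\to\{1,2,\dots,\infty\}$ such that $\min(n,K)$ is a right-continuous step function for every $K$. Let $\mu$ be a law on trajectories that is invariant under time shifts. Let a node $v$ receive links at the times of a Poisson process of rate $1$, from sources $u$ with independent trajectories $n_u$ of law $\mu$. Prune these links by one of the two rules, with
\begin{equation}\label{eq:rec}
 n_v(t)=1+\sum_{u\to v\text{ at time }t}n_u(t).
\end{equation}
We call $\mu$ a \emph{steady state} if $n_v$ again has law $\mu$. In Appendix~\ref{sec:app}, we show that $n_v$ is well defined, that the mean degree is finite, and that a steady state exists for every admissible $\epsilon$ and $\sigma$.

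Applying the construction to the sources, to their sources, and so on gives a stationary process on an infinite tree, known as a recursive tree process \cite{AB}. Every node of the tree has a history on the whole time axis, and Eq.~\eqref{eq:rec} implies $n_v=|C_v|$. Given $C_v(t)$, the later births and attempts at its nodes are independent Poisson processes, and the sources of the later links carry independent copies of the tree. Indeed, the first $K$ levels of $C_v(t)$ are determined by earlier events in those levels and by trajectories at depth $K$. We will also use the Mecke formula \cite{Last}: the expectation of a sum over the points of a Poisson process is the integral, against the intensity, of the expected summand with that point inserted.

For $\lambda>0$, define
\begin{equation}
 G_\sigma(\lambda)=\E\big[1-e^{-\lambda n}\big],\qquad n=n_v(0).
\end{equation}
The density of firing nodes is $G_\sigma(\sigma)$. In a steady state, links are deleted at rate $1$ per node. For uniform pruning this means $\E[\varphi(n);\,n\ge2]=\epsilon$. For targeted pruning it means $\E\sum_{u\to v}\varphi(n_u)=\epsilon$, and since the incoming links then form a Poisson process, $G_\sigma(\sigma)=1-e^{-\sigma-\epsilon}$. In both cases
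\begin{equation}\label{eq:activity}
 \epsilon/2\le G_\sigma(\sigma)\le\epsilon+\sigma .
\end{equation}

Let $\rho_j$ be the rate of deletions in $C_v$ that leave it with $j<\infty$ nodes, and put $J_\sigma(\lambda)=\sum_j\rho_je^{-\lambda j}$. We balance the rates into and out of each finite size $j$, multiply by $e^{-\lambda j}$, and sum. Births cause a net loss $\E[ne^{-\lambda n}]\,G_\sigma=G_\sigma'G_\sigma$. A component of size $j$ suffers deletions at a rate of at most $j\varphi(j)/\epsilon\le\sigma j^2/\epsilon$. Hence
\begin{equation}\label{eq:flux}
 0\le J_\sigma(\lambda)-G_\sigma(\lambda)G_\sigma'(\lambda)\le\frac{\sigma}{\epsilon\lambda^2}.
\end{equation}

We now fix $\epsilon$ and let $\sigma\to0$ along any sequence of steady states for which the law of $n$ converges on the compact set $\{1,2,\dots,\infty\}$. Every sequence has such a subsequence. Then $G_\sigma$ and its derivatives converge for $\lambda>0$, and we call the limit $G$. By Eq.~\eqref{eq:flux},
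\begin{equation}\label{eq:J}
 J:=\lim J_\sigma=GG' .
\end{equation}
Since $J$ is non-increasing, $G^2$ is concave.

\section{Onset of activity}\label{sec:onset}

Let us freeze the network and give every node a Poisson number of extra incoming links, with mean $\delta$, from independent sources that are treated in the same way. Let $n^\delta$ be the size of the enlarged component. Each of the $n$ original nodes contributes independently, so
\begin{equation}\label{eq:sprinkle}
 \E\big[e^{-\lambda n^\delta}\,\big|\,n\big]=e^{-\Lambda n},\qquad
 \Lambda=\lambda+\delta\,\E\big[1-e^{-\lambda n^\delta}\big]=\lambda+\delta G_\sigma(\Lambda).
\end{equation}
By concavity, this equation determines $\Lambda$. Taking $\lambda=\sigma$ shows that the new density of firing nodes satisfies $F_\sigma=G_\sigma(\sigma+\delta F_\sigma)$. It is at least $\epsilon/2$, and therefore converges as $\sigma\to0$ to the unique positive solution of
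\begin{equation}\label{eq:F}
 F=G(\delta F).
\end{equation}
The function $F(\delta)$ is the curve probed by adding links in the test of Ref.~\cite{Droste}.

A static random network of mean degree $k$ has $F=1-e^{-kF}$ under the same node dynamics. There is a transcritical bifurcation at $k=1$, and for the critical network
\begin{equation}\label{eq:static}
 G(\lambda)\sim\sqrt{2\lambda},\qquad F(\delta)\sim2\delta .
\end{equation}
The evolved network behaves differently. The following statements hold for every $\epsilon\le1/2$, every limit $G$ of steady states, and all $\lambda,\delta\in(0,1]$.

\medskip\noindent\textbf{Result 1 (uniform pruning).} \emph{There are absolute constants $c,\eta>0$ and a universal function $\omega$, with $\omega(x)\to0$ as $x\to0$, such that}
\begin{equation}\label{eq:res1}
 c\lambda^{1/2-\eta}\le G(\lambda)\le\epsilon+\omega(\lambda),\qquad
 c\delta^{1-\eta}\le F(\delta)\le\epsilon+\omega(\delta).
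\end{equation}

\noindent\textbf{Result 2 (targeted pruning).} \emph{The limiting mean degree is at least $3/2$, and}
\begin{equation}\label{eq:res2}
 \tfrac23\lambda^{1/3}\le G(\lambda)\le\epsilon+8\lambda^{1/4},\qquad
 \tfrac23\delta^{1/2}\le F(\delta)\le\epsilon+16\,\delta^{1/3}.
\end{equation}

As $\epsilon\to0$, the activity of the evolved network vanishes, while any positive density of extra links produces an activity that stays positive and tends to zero with $\delta$. The network is thus at a continuous transition, but its exponents are not those of Eq.~\eqref{eq:static}. If the limiting curve scales as $\delta^\beta$, then $\beta<1$ for uniform pruning and $1/3\le\beta\le1/2$ for targeted pruning.

\section{Self-organized criticality}\label{sec:soc}

We first prove the upper bounds in Result 1. We will show that for every $\kappa\in(0,1/8]$ there is an integer $n_0$, depending only on $\kappa$, such that every steady state satisfies
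\begin{equation}\label{eq:tight}
 \Prob(n\ge n_0)\le G_\sigma(\sigma)+11\kappa .
\end{equation}
The reason is that a large component has many opportunities, on different time scales, to acquire other large components.

Put $q=\max\{G_\sigma(\sigma),\kappa\}<1$ and choose $\lambda$ with $G_\sigma(\lambda)=q$. Let $X_w(t)=\epsilon^{-1}\int_0^t\varphi(n_w)\,dt'$ be the integrated pruning rate of a node $w$, and let $b=2/\kappa$. For a stationary process $Z\ge0$, the maximal ergodic inequality states that $\Prob(\sup_{t>0}t^{-1}\int_0^tZ>x)\le\E Z/x$. Using Eq.~\eqref{eq:activity}, we find that, except with probability at most $\kappa+q/(1-3\kappa)$,
\begin{equation}\label{eq:max}
 X_v(t)\le bt\quad\text{and}\quad\int_0^t\big(1-e^{-\lambda n_v}\big)\,dt'\le(1-3\kappa)t\qquad\text{for all }t>0 .
\end{equation}

Now condition on $n_v(0)\ge n_0$, and list the first nodes $w_1=v,w_2,\dots,w_{n_0}$ of $C_v(0)$ in breadth-first order. Let $E_j$ be the value of $X_{w_j}$ at the first successful attempt of $w_j$ after time $0$. Given its past, its link births and the entire trajectories of its sources, this value is exponential with mean $1$. Revealing the nodes from upstream to downstream shows that the $E_j$ are independent of one another, and of the new links at these nodes and their sources.

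We call $m\le n_0$ \emph{good} if
\begin{enumerate}
\item[(i)] $E_j>b/m$ for all $j\le m$, and
\item[(ii)] the sources $u$ of the links received by $w_1,\dots,w_m$ during $(0,\kappa/m]$ satisfy $\int_{\kappa/m}^{1/m}\prod_ue^{-\lambda n_u(t)}\,dt\le\kappa/m$.
\end{enumerate}
A good $m$ is incompatible with Eq.~\eqref{eq:max}. Until the first successful attempt among $w_1,\dots,w_m$, all these nodes lie in $C_v$, so that $X_{w_j}\le X_v$. By (i) and the first bound in Eq.~\eqref{eq:max}, there is no such attempt up to time $1/m$. The links in (ii) therefore remain in $C_v$, which gives $\int_0^{1/m}e^{-\lambda n_v}dt\le2\kappa/m$ and contradicts the second bound.

Condition (i) has probability $e^{-b}$. The number of links in (ii) is Poisson with mean $\kappa$. If it is at least $k_0$, where $(1-\kappa)^{k_0}\le\kappa/2$, then the integral in (ii) has mean at most $\kappa/(2m)$, because $q\ge\kappa$. In that case (ii) holds with probability at least $1/2$. Thus each $m$ is good with probability at least some $\pi>0$ that depends only on $\kappa$.

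Consider the scales $m=B,B^2,\dots,B^L$. If the first $m/B$ nodes are ignored at scale $m$, the $L$ events become independent. Each event changes with probability at most $(b+\kappa)/B$, which we can make smaller than $\pi/2$. The probability that no scale is good is then at most $(1-\pi/2)^L+L(b+\kappa)/B$. We make this smaller than $\kappa$ by choosing first $L$ and then $B$, and set $n_0=B^L$. It follows that
\[
 (1-\kappa)\,\Prob(n\ge n_0)\le\kappa+\frac{q}{1-3\kappa},
\]
which implies Eq.~\eqref{eq:tight}. Letting $\sigma\to0$, we obtain $G(\lambda)\le\epsilon+\omega(\lambda)$ for all $\lambda$, with $\omega(\lambda)=\inf_\kappa[11\kappa+\lambda n_0(\kappa)]$. By Eq.~\eqref{eq:F}, also $F(\delta)\le G(\delta)\le\epsilon+\omega(\delta)$.

\section{Anomalous scaling}\label{sec:anomalous}

We turn to the lower bounds in Result 1. By Eq.~\eqref{eq:J}, the static behaviour $G\propto\sqrt\lambda$ corresponds to a constant $J$, that is, to deletions that rarely leave a large component behind. We will prove that, with $s=\lambda/G(\lambda)$,
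\begin{equation}\label{eq:key}
 J(\lambda)-J(2\lambda)\ge\frac{s}{12}\,\big[G'(11\lambda)-G'(12\lambda)\big]^2\,\big[G(2\lambda)-G(\lambda)\big].
\end{equation}
The idea is to connect two independent components in series and let activity pass through both. The upstream one is as likely to be cut first as the downstream one, and when this happens the pruning of the downstream one stops.

Fix $\lambda$ and $\epsilon$, put $K=\sigma^{-1/3}$, and let $o(1)$ refer to $\sigma\to0$. Let $Y$ be the sum of $(1-e^{-\lambda j})e^{-\lambda j}$ over the deletions in $C_v$ during $(0,3s]$, where $j$ is the size just after the deletion. Then
\begin{equation}\label{eq:EY}
 \E Y=3s\,[J_\sigma(\lambda)-J_\sigma(2\lambda)] .
\end{equation}
Let $R$ be the number of nodes that belong to $C_v$ throughout $[0,3s]$. If there is a deletion and $n_v(3s)<\infty$, the last deletion has $R\le j\le n_v(3s)$. By concavity, we then have
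\begin{equation}\label{eq:Ylow}
 Y\ge\frac{R}{n_v(0)}\big(1-e^{-\lambda n_v(0)}\big)e^{-\lambda n_v(3s)} .
\end{equation}

\emph{Two components in series.} Let $\mathcal U$ be the graph of all links present at some time in $[0,3s]$. It is the network at time $0$ with extra links of density $3s$, so Eq.~\eqref{eq:sprinkle} applies to it. Consider a link $e_1=(a\to w)$ born in $(0,s]$ with $w\in C_v(0)$, and a link $e_2=(u\to w')$ born in $(s,2s]$ with $w'\in C_a(0)$. Let $U_v$ be the component of $v$ in $\mathcal U$ without $e_1$, and $U_a$ that of $a$ in $\mathcal U$ without $e_2$. We call the pair \emph{admissible} if $|U_v|,|U_a|\le K$ and
\begin{equation}\label{eq:adm}
 n_u(t)>K\ \text{for some }t\in[2s,3s],\qquad n_u(3s)\le K .
\end{equation}
There is at most one admissible pair. Indeed, the node $u$ of a second pair would lie in $U_v$ or $U_a$, together with all nodes that belong to its component during the interval.

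We can therefore bound $\E Y$ from below by summing over admissible pairs. By the Mecke formula, we may take three independent trees rooted at $v$, $a$ and $u$, insert $e_1$ and $e_2$, sum over $w$ and $w'$, and integrate over the two birth times.

Condition on the tree of $u$ and on the graphs $U_v,U_a$ with their birth times. The attempts after time $0$ at the nodes of $U_v\cup U_a$ are still independent Poisson processes. The pruning rate of each such node differs by at most $2K\sigma/\epsilon$ from the following simplified rate: $\varphi(n_u)/\epsilon$ while $u$ lies in its component, and zero otherwise. The two evolutions can thus be coupled to agree, except with probability at most $12sK^2\sigma/\epsilon=o(1)$.

In the simplified evolution, only nodes on the path from $u$ to $v$ are pruned, and only after the birth of $e_2$. At least one deletion occurs in $C_v$, since either the path is cut or the decrease of $n_u$ in Eq.~\eqref{eq:adm} takes place inside $C_v$. Moreover, $n_v(3s)\le|U_v|+|U_a|+n_u(3s)$. When the coupling succeeds, Eq.~\eqref{eq:Ylow} gives
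\begin{equation}\label{eq:W}
 Y\ge\frac{R}{n_v(0)}\,W_vW_a\,e^{-\lambda n_u(3s)},\qquad
 W_x=\big(1-e^{-\lambda n_x(0)}\big)e^{-\lambda|U_x|}\,\mathbf 1\{|U_x|\le K\}.
\end{equation}
Since $n_x(0)W_x\le1/\lambda$, failure of the coupling costs only $o(1)$ after the sums over $w$ and $w'$.

\emph{The first cut.} Fix the tree of $u$ and the birth times of $e_1,e_2$. Weight the two other trees by $W_vW_a$, sum over $w,w'$, and normalize. Choose uniform nodes $z\in C_v(0)$ and $z'\in C_a(0)$. The triples $(U_v,w,z)$ and $(U_a,w',z')$ are then independent and identically distributed.

The path from $u$ to $v$ has an upper part, from $u$ to $a$, and a lower part, from $a$ to $v$. If $z$ is not on the path, its branch enters the lower part through one link, which we call the side link of $z$. The side link of $z'$ enters the upper part in the same way. Consider the first deletion up to time $3s$ among the path links and these side links. Let $p_{\rm up}$, $p_{\rm low}$, $p_z$, $p_{z'}$ be the probabilities of the four possible outcomes, and $p_0$ the probability that there is no such deletion.

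A side link has the same target as one link of the corresponding part, and the two are deleted at the same rate. Hence $p_z\le p_{\rm low}$ and $p_{z'}\le p_{\rm up}$. Until the first of these deletions, the targets of all path links are pruned at the same rate, so $p_{\rm low}=p_{\rm up}$ by symmetry. Consequently $p_0+p_{\rm up}\ge1/4$. In both of these cases $z$ stays in $C_v$ throughout, because a cut in the upper part ends all pruning in $U_v$. Thus the weighted mean of $R/n_v(0)$ is at least $1/4$.

\emph{The weights.} By Eq.~\eqref{eq:sprinkle},
\[
 \E[n_v(0)W_v]=\E\big[n(1-e^{-\lambda n})e^{-\Lambda n}\big]-o(1),\qquad \Lambda=\lambda+3sG_\sigma(\Lambda).
\]
Concavity of $G^2$ gives $\lambda+3sG(11\lambda)\le(1+3\sqrt{11})\lambda<11\lambda$. Hence $\Lambda<11\lambda$ for small $\sigma$, and
\begin{equation}\label{eq:w1}
 \E[n_v(0)W_v]\ge G'(11\lambda)-G'(12\lambda)-o(1).
\end{equation}

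For the tree of $u$, the probability of a deletion in $C_u$ during $[2s,3s]$ at a time when $n_u\le K$ is at most $s\sigma K^2/\epsilon=o(1)$. Without deletions, $n_u(3s)$ is at least $n_u(2s)$ plus the sizes brought by the new links into $C_u(2s)$. Therefore
\[
 \E\big[e^{-\lambda n_u(3s)};\ n_u\le K\text{ on }[2s,3s]\big]\le\E\, e^{-[\lambda+sG_\sigma(\lambda)]n}+o(1)=1-G(2\lambda)+o(1).
\]
The event $n_u(3s)>K$ contributes at most $e^{-\lambda K}$ to $\E\,e^{-\lambda n_u(3s)}=1-G_\sigma(\lambda)$. Subtracting both contributions gives
\begin{equation}\label{eq:w2}
 \E\big[e^{-\lambda n_u(3s)};\ \text{Eq.~\eqref{eq:adm} holds}\big]\ge G(2\lambda)-G(\lambda)-o(1).
\end{equation}
The two birth times supply a factor $s^2$. So $\E Y$ is at least $s^2/4$ times the square of Eq.~\eqref{eq:w1} times Eq.~\eqref{eq:w2}, up to $o(1)$. Together with Eq.~\eqref{eq:EY}, this proves Eq.~\eqref{eq:key}.

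\emph{Iteration over scales.} Put $H=G^2/\lambda$. Since $G^2$ is concave, $H$ is non-increasing and $J\le H/2$. Let the subscript $1$ denote values at $12\lambda$. On $[\lambda,12\lambda]$ we have $G'=J/G\ge J_1/G_1$ and $-G''\ge J^2/G^3\ge J_1^2/G_1^3$. Also $s\ge\lambda/G_1$. Inserting these bounds in Eq.~\eqref{eq:key} yields
\[
 J(\lambda)-J_1\ge12^{-5}J_1^5/H_1^4 .
\]
If $J_1\ge H_1/4$, the right-hand side is at least $48^{-5}H_1$. If $J_1<H_1/4$, we use instead $G(\lambda)^2\ge G_1^2-22\lambda J(\lambda)$, which gives
\[
 [H(\lambda)-H_1]+22\,[J(\lambda)-J_1]\ge11H_1-22J_1\ge\tfrac{11}{2}H_1 .
\]
In either case, $V=H+J$ satisfies
\[
 V(\lambda)\ge V_1+48^{-5}H_1\ge\big(1+\tfrac23\,48^{-5}\big)V(12\lambda).
\]
Define $\eta$ by $12^{2\eta}=1+\frac23\,48^{-5}$. Since $V(1)\ge G(1)^2\ge(1-e^{-1})^2$ and $H\ge2V/3$, iteration gives $G(\lambda)\ge c\lambda^{1/2-\eta}$ for $\lambda\le1$. Equation~\eqref{eq:F} then gives $F^{1/2+\eta}\ge c\delta^{1/2-\eta}$, and hence $F\ge c\delta^{1-\eta}$ after decreasing $c$. This completes the proof of Result 1.

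\section{Exponent bounds for targeted pruning}\label{sec:targeted}

Under targeted pruning, the incoming links of a node evolve independently. They form a Poisson process $\Pi$, whose points $\xi$ record the birth and deletion of a link and the history of its source. Let $\nu$ be its intensity. Let $c_\xi(t)$ be the component size of the source while the link is present, and zero otherwise. Then $n(t)=1+\sum_\xi c_\xi(t)$.

The component is not a Galton--Watson tree, because links from active sources die early. Some Poisson structure nevertheless survives. Let $L_m$ be the set of nodes $m$ steps upstream of $v$ at time $0$. For fixed $\lambda$, define a measure $P_m$ on the incoming links of a node by
\begin{equation}
 P_m[f]=\E\sum_{u\in L_m}e^{-\lambda|C_v\setminus C_u|}f(\Pi_u).
\end{equation}
Its total mass is at most $\sup_x xe^{-\lambda(x-1)}\le e^\lambda/\lambda$. We claim that \emph{$P_m$ is a mixture of Poisson laws whose intensities are bounded by $\nu$.}

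To see this, apply the Mecke formula to the $m$ links of the path from $u$ to $v$. Condition on their birth and attempt times and on all other links entering the nodes downstream of $u$. These data fix $|C_v\setminus C_u|$ and are independent of $\Pi_u$. The probability that the path survives to time $0$ is a product, over its attempts, of factors $e^{-\sigma n}$, where $n$ is the component size of the link's source. Each such size is a fixed quantity, plus $n_u(t)$ if the links leading from $u$ to that source have been born by the attempt time $t$. The law of $\Pi_u$ is thus multiplied by a constant times
\[
 \prod_{\xi\in\Pi_u}\exp\Big(-\sigma\sum_{t\in S}c_\xi(t)\Big)
\]
for a finite set of times $S$. Such a product preserves the Poisson property and reduces the intensity, which proves the claim.

\emph{Lower bounds.} From now on all sizes are taken at time $0$. Put $y_m=P_m[\varphi(n)]$. Sorting deletions by their distance from $v$ gives $J_\sigma=\epsilon^{-1}\sum_{m\ge1}y_m$. Moreover,
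\[
 y_{m+1}=P_m\Big[\sum_\xi\varphi(c_\xi)\exp\Big(-\lambda-\lambda\sum_{\xi'\ne\xi}c_{\xi'}\Big)\Big].
\]
For a Poisson law of intensity $\nu'\le\nu$, with expectation $\E'$, the Mecke formula shows that the bracket has mean
\[
 \E'[e^{-\lambda n}]\int\varphi(c_\xi)\,d\nu'\ \ge\ (1-G_\sigma)\big(\E'[\varphi(n)]-\sigma\big).
\]
Here we used $\varphi(n)\le\sigma+\sum_\xi\varphi(c_\xi)$. Hence $y_{m+1}\ge(1-G_\sigma)(y_m-\sigma e^\lambda/\lambda)$. The case $\nu'=\nu$ gives $y_1=\epsilon(1-G_\sigma)$. Letting $\sigma\to0$ for each fixed $m$ and summing, we find $J\ge(1-G)/G$, that is,
\begin{equation}\label{eq:diff}
 G^2G'\ge1-G .
\end{equation}
Differential inequalities of this type are familiar from percolation \cite{Aizenman}. The upper bound proved below shows that $G$ is not identically $1$, so $G<1$ everywhere, and integration gives
\begin{equation}\label{eq:state}
 \lambda\le\int_0^{G}\frac{x^2\,dx}{1-x}=-\ln(1-G)-G-\frac{G^2}{2}.
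\end{equation}
It follows that $G^3\ge3\lambda(1-G)$ and, by Eq.~\eqref{eq:F}, $F^2\ge3\delta(1-F)$. Treating values below and above $2/3$ separately yields the lower bounds in Eq.~\eqref{eq:res2}.

The in-degree is Poisson, so its limiting mean $k$ satisfies $\Prob(n=1)=e^{-k}$. As $\lambda\to\infty$, we have $G\to1$ and $-\ln(1-G)-\lambda\to k$. Equation~\eqref{eq:state} therefore gives $k\ge3/2$.

\emph{Upper bounds.} Let $h$ be the height of $C_v$, so that $h\ge M$ if and only if $L_M$ is non-empty. We first bound the height by adapting the conductance estimate for percolation on trees \cite{Lyons}. Put $b_j=\E[|L_j|e^{-\lambda n}]$. Let $z_j$ be the same expectation, counting only the nodes of $L_j$ whose component meets $L_M$.

For $j<M$, the measure $e^{-\lambda n}P_j$ has mass $b_j$ and is again a mixture of Poisson laws. Under each of them, the number of present links whose source has height at least $M-j-1$ is Poisson, with some mean $x$. The integrals of $1-e^{-x}$ and of $x$ over the mixture are $z_j$ and $z_{j+1}$. Jensen's inequality gives $z_j\le b_j(1-e^{-z_{j+1}/b_j})$. Since $1/(1-e^{-x})\ge1/x+1/2$, this implies $1/z_j\ge1/z_{j+1}+1/(2b_j)$. Summing over $j$ and using the Cauchy--Schwarz inequality, we obtain
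\begin{equation}\label{eq:height}
 \E[e^{-\lambda n};\,h\ge M]=z_0\le\frac{2}{M^2}\sum_{j<M}b_j\le\frac{2G_\sigma'(\lambda)}{M^2}.
\end{equation}

Next we use the stationarity of $f=e^{-\lambda n}\mathbf 1\{h<M\}$. Births decrease its mean at a rate of at least $G_\sigma\,\E[nf]$. To bound the increase due to deletions, mark every node of $L_M$, and mark each other node independently with probability $1-e^{-\lambda}$. Then $f$ is the probability that $C_v$ contains no mark. Deleting the link out of $u\in L_m$ increases $f$ by the probability that marks exist and all lie in $C_u$. This probability is zero for $m>M$, and for each $m\le M$ its sum over $u$ is at most $1$. Every link is deleted at a rate of at most $\varphi(n_v)/\epsilon$. By Eq.~\eqref{eq:activity},
\begin{equation}\label{eq:low}
 G_\sigma(\lambda)\,\E[ne^{-\lambda n};\,h<M]\le MG_\sigma(\sigma)/\epsilon\le2M .
\end{equation}

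Put $Q=G_\sigma G_\sigma'$. We combine Eq.~\eqref{eq:low} with Eq.~\eqref{eq:height} at $\lambda/2$, using $ne^{-\lambda n/2}\le1/\lambda$ and $G_\sigma(\lambda)\le2G_\sigma(\lambda/2)$. For $\lambda\le1$ and $M=\lceil4/\sqrt\lambda\,\rceil$, this gives
\[
 Q(\lambda)\le2M+\frac{4Q(\lambda/2)}{\lambda M^2}\le\frac{10}{\sqrt\lambda}+\frac14\,Q(\lambda/2).
\]
Because $Q(\lambda)\le1/\lambda$, the remainder vanishes under iteration, and $Q(\lambda)\le16/\sqrt\lambda$. Integrating from $\sigma$ to $\lambda$ and letting $\sigma\to0$ yields
\begin{equation}
 G(\lambda)^2\le\epsilon^2+64\sqrt\lambda .
\end{equation}
This gives the upper bound on $G$ in Eq.~\eqref{eq:res2}. If $F=\epsilon+x$ with $x>0$, it also gives $xF\le F^2-\epsilon^2\le64\sqrt{\delta F}$, so that $x\le16\,\delta^{1/3}$. Result 2 follows.

The same estimates show that the evolved network has unusually many long paths. Let $A_M=\sum_{j<M}\E|L_j|$ be the number, per node, of directed paths with fewer than $M$ links. Letting $\lambda\to0$ in Eq.~\eqref{eq:height} gives $\Prob(n<\infty,\,h\ge M)\le2A_M/M^2$, and hence $G_\sigma(\lambda)\le G_\sigma(\sigma)+(2M^{-2}+\lambda)A_M$. With $\lambda=M^{-2}$, we find that the lower limit of $A_M$, as $\sigma\to0$ and then $\epsilon\to0$, is at least $\frac29M^{4/3}$. A critical random network has $A_M=M$.

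\section{Discussion}

We have shown that, with perfectly reliable synapses, homeostatic rewiring leads to a continuous phase transition that differs from the one in the static model. The node dynamics are the same in both cases, and on a random network they produce an ordinary transcritical bifurcation. The change of exponent is therefore due to the topology that the rewiring builds. For targeted pruning the in-degree distribution is exactly Poissonian, so a Poissonian in-degree, as observed in Ref.~\cite{Droste}, does not by itself show that an evolved network behaves like a random one.

Our analysis has several limitations. We took the regime $p,r\gg i\gg l$ and the infinite network as the definition of the model, and have not proved convergence from finite rates or finite sizes. The bounds hold for all steady states, but we have not shown that these are unique or attractive. The constant $\eta$ obtained for uniform pruning is below $10^{-9}$, so Result 1 establishes the anomaly without indicating its size. Finally, we have bounded the exponent $\beta$ without proving that it exists.

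We expect the two pruning rules to share one exponent between $1/3$ and $1/2$, since both cut an active path at a roughly uniform position. We also expect the anomaly to persist at finite $p$ and $r$ whenever excitation can survive along a single directed chain. Both expectations could be tested by repeating the numerical experiment of Ref.~\cite{Droste} at large $p/i$ and $r/i$ and plotting the activity against $\delta$ on logarithmic axes.

\appendix
\section{Construction of steady states}\label{sec:app}

Fix $\epsilon$ and $\sigma>0$. Give each attempt an independent uniform variable, and let it succeed if this variable is below the relevant value of $\varphi$. The in-degree $d$ of $v$ is then dominated by a stationary chain $\bar d$ that depends only on the births and attempts at $v$. For uniform pruning, we have $n_v\ge1+d$, and we take the chain with birth rate $1$ and death rate $\varphi(1+\bar d)/\epsilon$ for $\bar d\ge1$. This death rate tends to $1/\epsilon\ge2$. For targeted pruning, we keep each link until its first attempt with a variable below $\varphi(1)$, which gives an infinite-server queue.

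Both chains return to zero in times with exponential tails. Starting the node without links at the zeros of $\bar d$ defines a stationary trajectory $n_v$ for every input law $\mu$. We denote its law by $T\mu$. Let $Z$ be the number of links born between the last zero of $\bar d$ up to time $0$ and time $1$. This number has finite mean and is independent of the trajectories of the sources. In particular, the mean degree is finite.

Write $v_K(n)$ for the total variation of $\min(n,K)$ on $(0,1)$. Equation~\eqref{eq:rec} gives
\[
 v_K(n_v)\le2KZ+\sum_uv_{K-1}(n_u),
\]
where the sum runs over the sources of these $Z$ links. Define $B_1=0$ and $B_K=(2K+B_{K-1})\,\E Z$. Let $\mathcal K$ be the set of shift-invariant laws with $\E\,v_K\le B_K$ for all $K$. It is non-empty and convex, and $T$ maps it into itself.

We give trajectories the topology of local convergence in measure, and laws the corresponding weak topology. Helly's selection theorem and Markov's inequality show that $\mathcal K$ is tight. It is closed because the variation is lower semicontinuous, and it is therefore compact.

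To see that $T$ is continuous, let $\mu_j\to\mu$. Couple the source trajectories so that they converge almost surely, and use the same births, attempts and random choices for all $j$. On a bounded interval, $n_v$ depends on finitely many links and attempts. The attempt times have densities and are independent of the sources, so the values of $\varphi$ at these times converge in probability. The outcomes of all these attempts thus agree with probability tending to one, and $T\mu_j\to T\mu$. By the Schauder--Tychonoff theorem, a continuous map of a non-empty compact convex subset of a locally convex space into itself has a fixed point. A fixed point of $T$ is a steady state.

\end{document}
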